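# The Marcus–Roth Bound for $L_1$ Codes in the Simplex Is Tight up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal, Dao, Kovačević and Kiah gave lower bounds on the rate of codes with $L_1$ distance $\delta n$ in the simplex of weight $n$ and dimension $\rho n$. We bound how far the best of these, the Marcus–Roth refinement of the Gilbert–Varshamov bound, can be improved. Put $\varepsilon=1-\delta/2$. For all $\rho>0$ and $0<\delta<2$, the optimal rate is at most $24\ln(e/\varepsilon)$ times their bound. For fixed $\rho$ and $\varepsilon\to0$ the factor drops to $(7/12+o(1))\ln(1/\varepsilon)$, and to $3+o(1)$ if the codewords must be typical words of the Marcus–Roth subspace. As a consequence, optimal binary codes correcting $(1-\varepsilon)n$ sticky insertions have rate $\varepsilon^3$ up to a factor $O(\ln(1/\varepsilon))$ as $\varepsilon\to0$. For $k\le n/2$, the largest code correcting $n-k$ sticky insertions has polynomial size if and only if $k=O(n^{2/3})$. For the hypercube over a fixed alphabet, we reduce the low-rate problem to the binary Hamming problem.

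## I. Introduction

Several coding problems amount to finding large sets of integer vectors that are far apart in the $L_1$ distance $D(u,v)=\sum_i|u_i-v_i|$. We consider three of them.

- A channel that forgets the order of its symbols transmits a multiset [2]. The multisets of $n$ symbols from an alphabet of size $r$ form the standard simplex
$$\Delta_{n,r}=\Big\{u\in\mathbb Z^r: u_i\ge0,\ \sum_i u_i=n\Big\}.$$
- A sticky insertion lengthens one run of a binary word [3], [4]. The run lengths of a word with $n$ symbols and $r$ runs form a point of the positive simplex
$$\Delta^+_{n,r}=(1,\dots,1)+\Delta_{n-r,r}.$$
- The states of $n$ memory cells with $q$ levels form the hypercube $\mathbb Z_q^n=\{0,\dots,q-1\}^n$.

In each case, correcting $t$ errors requires minimum distance greater than $2t$.

Goyal, Dao, Kovačević and Kiah [1] studied these spaces with distance $\delta n$ and $r=\rho n$. They evaluated the Gilbert–Varshamov (GV) bound in the form of Gu and Fuja [5], and its refinement by Marcus and Roth [6], called the GV-MR bound. For the standard simplex, their GV-MR bound $R_{\rm MR}$ tends to zero as $\delta\to2$, while their sphere-packing upper bound stays bounded away from zero. This leaves open the order of magnitude of the optimal rate $\alpha$ at large distances.

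In this paper, we show that the GV-MR bound has the right order up to a logarithm. Write $\varepsilon=1-\delta/2$ and measure rates in nats. For every $\rho>0$ and $0<\delta<2$ we prove
$$\alpha(\Delta_\rho,\delta)\le 24\ln(e/\varepsilon)\,R_{\rm MR}(\Delta_\rho,\delta).$$
As $\varepsilon\to0$, with $\rho$ fixed in the first line and optimized in the second, we obtain
$$\big(\tfrac14-o(1)\big)\rho\varepsilon^2\le R_{\rm MR}(\Delta_\rho,\delta)\le\alpha(\Delta_\rho,\delta)\le\big(\tfrac7{48}+o(1)\big)\rho\varepsilon^2\ln\tfrac1\varepsilon,$$
$$\big(\tfrac1{27}-o(1)\big)\varepsilon^3\le R_{\rm MR}(\Delta^+,\delta)\le\alpha(\Delta^+,\delta)\le\big(\tfrac7{324}+o(1)\big)\varepsilon^3\ln\tfrac1\varepsilon.$$
We do not determine whether the logarithm is needed. The same gap is open for binary constant-weight codes, whose integer multiples are simplex codes. We do remove the logarithm for codes made of typical words of the subspace used in [1].

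Most earlier upper bounds for these spaces concern a constant number of errors [2], [3]. Kreindel, Essayag and Zabokritskiy [7], [8] give finite-length bounds for multiset codes, including volume bounds and results for a fixed number of surviving symbols. We know of no earlier upper bound on $\alpha(\Delta_\rho,\delta)$ that is $o(\varepsilon)$.

In the Hamming metric, bounds of order $\varepsilon^2\ln(1/\varepsilon)$ go back to McEliece, Rodemich, Rumsey and Welch [9]. Alrabiah and Guruswami [10] rederived and improved them using quantum channels. Akhiiarov, Boyvalenkov, Cherkashin and Raigorodskii [11] extended that method to codes of a fixed composition, and Salmon [12] found the exact rates of the binary and spherical Delsarte bounds.

The standard embeddings do not transfer this order to the simplex. The unary embedding into Hamming space has length $rn$, which is quadratic in $n$. The spherical embedding $u\mapsto(\sqrt{u_i/n})_i$ only guarantees inner products at most $\sqrt{2\varepsilon-\varepsilon^2}$, and spherical codes with this property and rate of order $\varepsilon$ exist. The difficulty is that the entries of a word are unbounded, so its weight may be spread over many scales.

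Our finite-length bound labels each word by a small part of it, as in the bounds for cover-free families [13], [14]. Our sharper asymptotic bound applies Johnson's shortening [15] to the large entries and the pure-state method of [10], [11] to what remains.

Section II fixes notation, which is collected in Table I. Section III develops the two tools. Section IV treats the two simplices, and Section V the hypercube. We make no claim about the inverted simplex of [1], which is not isometric to the positive simplex.

**Table I**

| Notation | Meaning |
|---|---|
| $\varepsilon$, $L$ | $1-\delta/2$ (redefined in Section V), $\ln(1/\varepsilon)$ |
| $\mathrm{ov}(u,v)$ | overlap, $\sum_i\min(u_i,v_i)$ |
| $B(n,r,k)$ | largest size of a subset of $\Delta_{n,r}$ with pairwise overlaps $<k$ |
| $\Delta_{n,r}(p)$ | words of $\Delta_{n,r}$ with exactly $p$ zeros |
| $g(z)$ | $\ln(1+z)+z\ln(1+1/z)$ |
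| $S(X)$ | Shannon entropy of the eigenvalues of $X$ |

## II. Preliminaries

Let $A(\mathcal S,d)$ be the largest size of a subset of $\mathcal S$ with minimum $L_1$ distance at least $d$. Following [1], put
$$\alpha(\Delta_\rho,\delta)=\limsup_{n\to\infty}\frac1n\ln A(\Delta_{n,\lfloor\rho n\rfloor},\lfloor\delta n\rfloor),$$
and define $\alpha$ in the same way for other sequences of spaces. In $\alpha(\Delta^+,\delta)$ we maximize over $r$ for each $n$. Our asymptotic upper bounds use only that $r/n\to\rho$ and $d/n\to\delta$. The lower bound allows errors $O(1)$ in $r$ and $d$.

For $u,v\in\Delta_{n,r}$ we have $\mathrm{ov}(u,v)=n-D(u,v)/2$. Thus distance at least $\lfloor\delta n\rfloor$ forces overlap less than $\varepsilon n+1$.

The function $g$ is increasing, and $\ln\binom{r+j}{j}\le r\,g(j/r)$. We also use
$$g(z)\le 1+\ln(1+z),\qquad g(z)\le z\big(1+\ln(1+1/z)\big).\tag{1}$$

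### The Gilbert–Varshamov Bound

Let $N(\mathcal S,d)$ count the ordered pairs in $\mathcal S$ at distance at most $d$. By [5],
$$A(\mathcal S,d)\ge|\mathcal S|^2/N(\mathcal S,d).\tag{2}$$
The bound $R_{\rm MR}(\Delta_\rho,\delta)$ of [1] is the exponential rate of the right side for $\mathcal S=\Delta_{n,\lfloor\rho n\rfloor}(\lfloor\tau n\rfloor)$, maximized over $\tau$. For $R_{\rm MR}(\Delta^+,\delta)$ one fixes the number of ones instead, and also maximizes over $\rho$. In both cases $R_{\rm MR}\le\alpha$.

## III. Codes with a Prescribed Profile

**Definition.** A $(T,\kappa,R)$-*family* is a sequence of nonempty lists of words in $[0,\infty)^r$, for infinitely many $r$, with the following properties.

1. The words of a list are permutations of one another.
2. For each $x>0$, the fraction of entries that are at least $x$ tends to $T(x)$.
3. Words in different positions of a list have overlap at most $(\kappa+o(1))r$.
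4. The list has at least $e^{(R-o(1))r}$ words.

We allow repeated words, so that entries can be modified without checking injectivity. If $\kappa<0$, the lists eventually contain one word, and so $R\le0$.

The words of $\Delta_{n,r}$ fall into $e^{O(\sqrt n)}$ permutation classes, at most one per partition of $n$. Given a sequence of simplex codes of rate $\alpha$, keep the largest class in each and pass to a diagonal subsequence. This gives a $(T,\varepsilon/\rho,\alpha/\rho)$-family for some nonincreasing $T$.

The first tool is Johnson's shortening argument [15].

**Lemma 1.** *Suppose a $(T,\kappa,R)$-family exists. Let $0<h\le a$, $T(a)>0$ and $0\le\iota\le T(a)/2$. Then there is a family with parameters*
$$\Big(T',\ \kappa-\iota a,\ R-\iota\ln\frac2{T(a)}\Big),$$
*where $T'=T-\iota$ on $(0,h]$ and $T'=0$ on $(h,\infty)$.*

*Proof.* Choose a uniformly random set $I$ of $j=\lfloor\iota r\rfloor$ coordinates. Each word has $w=(T(a)+o(1))r$ entries that are at least $a$. These include all entries in $I$ with probability $\binom wj/\binom rj\ge((w-j)/r)^j$. Fix a set $I$ for which at least this fraction of the words have that property, and keep only those words. Set their entries in $I$ to zero, which lowers every overlap by at least $ja$. Finally, replace every entry $x$ by $\min(x,h)$. ∎

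The second tool is the pure-state criterion of [10], [11], with overlap in place of Hamming agreement. We prove it in full. The proof uses the theorem of Wigner and Yanase [16]: for a real symmetric matrix $Z$, the function
$$f_Z(X)=\operatorname{tr}\big(X^{1/2}ZX^{1/2}Z\big)$$
is concave on positive semidefinite matrices $X$.

**Lemma 2.** *Suppose a $(T,\kappa,R)$-family has entries in $\{0,\dots,K\}$, with limiting frequencies $p_0,\dots,p_K$. Let $Q$ be a real positive semidefinite matrix indexed by $\{0,\dots,K\}$ such that*
$$\sum_dQ_{cd}^2=p_c\ \text{ for all }c,\qquad\sum_{c,d}Q_{cd}^2\min(c,d)>\kappa.$$
*Then $R\le S(Q^2)$.*

*Proof.* We may assume $\kappa\ge0$. Let $Z$ be diagonal, let $\Gamma$ be the Gram matrix of unit vectors $\gamma_x\in\mathbb R^m$, and let $\circ$ denote the entrywise product. We first show that
$$f_Z(X\circ\Gamma)\ge f_Z(X).\tag{3}$$
The isometry $Ve_x=e_x\otimes\gamma_x$ satisfies $f_{Z\otimes I}(VXV^{\mathsf T})=f_Z(X)$. Conjugation by $I\otimes U$, with $U$ orthogonal, preserves $f_{Z\otimes I}$. Averaging these conjugates of $VXV^{\mathsf T}$ over $U$ gives $(X\circ\Gamma)\otimes I/m$, where $f_{Z\otimes I}$ takes the value $f_Z(X\circ\Gamma)$. Concavity gives (3).

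Let $\psi_c$ be row $c$ of $Q$ divided by $\sqrt{p_c}$, or any unit vector if $p_c=0$. For a list of $M$ words, define
$$\Psi_u=\psi_{u_1}\otimes\dots\otimes\psi_{u_r},\qquad G_{uv}=\langle\Psi_u,\Psi_v\rangle/M,\qquad W=G^{1/2}.$$
The numbers $W_{uv}^2$ sum to $\operatorname{tr}G=1$.

Apply (3) to the following matrices, indexed by pairs $(u,i)$ of a word and a coordinate:
$$X_{(u,i),(v,j)}=\frac{\langle\psi_{u_i},\psi_{v_j}\rangle}{Mr},\qquad\Gamma_{(u,i),(v,j)}=\mathbf 1[i=j]\prod_{l\ne i}\langle\psi_{u_l},\psi_{v_l}\rangle,\qquad Z_c=\operatorname{diag}\mathbf 1[u_i\ge c].$$
The matrix $X\circ\Gamma$ consists of $r$ diagonal blocks equal to $G/r$. Hence
$$\sum_{c=1}^Kf_{Z_c}(X\circ\Gamma)=\frac1r\sum_{u,v}W_{uv}^2\,\mathrm{ov}(u,v).$$
Let $\hat p_c$ be the exact frequency of $c$ in the list. The matrix $X$ is supported on the span of the normalized indicators of the sets $\{(u,i):u_i=c\}$. In that basis its entries are $\sqrt{\hat p_c\hat p_d}\,\langle\psi_c,\psi_d\rangle$, which tend to the entries of $Q^2$. By continuity of the square root, $\sum_cf_{Z_c}(X)$ tends to $\sum_{c,d}Q_{cd}^2\min(c,d)$. So (3) gives
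$$\sum_{c,d}Q_{cd}^2\min(c,d)-o(1)\le\frac1r\sum_{u,v}W_{uv}^2\,\mathrm{ov}(u,v)\le\kappa+o(1)+K\sum_uW_{uu}^2.$$
Thus $\sum_uW_{uu}^2$ is bounded away from zero.

Next, expand $\Psi_u$ in the tensor power of an orthonormal eigenbasis of $Q^2=\sum_cp_c\psi_c\psi_c^{\mathsf T}$. Its squared coefficients form a product distribution on strings of length $r$. The expected letter frequencies do not depend on $u$, and they tend to the eigenvalues of $Q^2$. Let $\Pi$ project onto the strings whose frequencies are within $r^{-1/4}$ of these expectations. Then $\operatorname{rank}\Pi\le e^{(S(Q^2)+o(1))r}$. Chebyshev's inequality gives $\|(I-\Pi)\Psi_u\|=o(1)$, uniformly in $u$.

Let $E$ have columns $\Psi_u/\sqrt M$, and take its polar decomposition $E=UW$ with $U$ a partial isometry. Then $W_{uu}=\langle Ue_u,\Psi_u\rangle/\sqrt M$, and so
$$\sum_uW_{uu}^2\le\frac2M\sum_u\|\Pi Ue_u\|^2+o(1)\le\frac{2\operatorname{rank}\Pi}M+o(1).$$
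Hence $M=O(\operatorname{rank}\Pi)$. ∎

To apply Lemma 2 to real entries we *quantize*, replacing $x$ by $\min(\lfloor x/b\rfloor,K)$. The new family has overlap parameter $\kappa/b$. For $1\le c\le K$, the fraction of its entries that are at least $c$ tends to $T(cb)$. A matrix $Q$ of rank one then gives a Plotkin bound.

**Corollary 3.** *If a $(T,\kappa,R)$-family with $R>0$ exists, then $\int_0^\infty T^2\le\kappa$.*

*Proof.* Quantize and take $Q_{cd}=\sqrt{p_cp_d}$, so that $S(Q^2)=0$. Lemma 2 forces $\sum_{c=1}^KT(cb)^2\le\kappa/b$. Let $K\to\infty$ and then $b\to0$. ∎

## IV. Upper Bounds for Simplex Spaces

### A. The Standard Simplex

#### 1) Estimating the GV-MR Bound

Fix $\rho>0$ and $0<\varepsilon<1$. Define $\lambda\in(0,1)$, $\sigma$ and $\tau$ by
$$\frac1\lambda-\lambda=\frac{\rho\varepsilon}{1-\varepsilon},\qquad\sigma=\frac{1-\lambda}{1+\rho-\lambda},\qquad\tau=\rho(1-\sigma).\tag{4}$$
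This $\tau$ is the optimal Marcus–Roth parameter found in [1]. Put $T_0(a)=\sigma(1-\rho\sigma)^{a-1}$ for integers $a\ge1$.

Call a word of $\Delta_{n,r}(\lfloor\tau n\rfloor)$ *typical* if, for every $a\ge1$, the fraction of its entries that are at least $a$ is within $r^{-1/4}$ of $T_0(a)$. Let $\Delta^{\rm typ}_{\rho,\delta}$ denote the sequence of sets of typical words.

**Proposition 4.** *A fraction $1-o(1)$ of the words in $\Delta_{n,r}(\lfloor\tau n\rfloor)$ are typical. Both $R_{\rm MR}(\Delta_\rho,\delta)$ and $\alpha(\Delta^{\rm typ}_{\rho,\delta},\delta)$ are at least*
$$\int_0^\varepsilon\operatorname{arsinh}\frac{\rho s}{2(1-s)}\,ds\ \ge\ \frac\varepsilon2\operatorname{arsinh}\frac{\rho\varepsilon}2.\tag{5}$$

*Proof.* Appendix A. ∎

#### 2) A Bound for All Distances

Let $\nu(s)=1/s$ for $0<s\le1/2$, and $\nu(s)=4(1-s)$ for $1/2\le s\le1$.

**Theorem 5.** *Let $1\le k\le n$, let $h$ be a positive integer with $(h-1)r\le n\,\nu(k/n)$, and put $j=\lceil k/h\rceil$. Then*
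$$B(n,r,k)\le n\binom{r+j}j.$$
*Consequently, for $\rho>0$ and $0<\delta<2$,*
$$\alpha(\Delta_\rho,\delta)\le\rho\,g\Big(\frac{\varepsilon}{\rho\lceil\nu(\varepsilon)/\rho\rceil}\Big).\tag{6}$$

*Proof.* Write each codeword as $u=hb+w$, where $b,w$ are nonnegative integer vectors and all $w_i<h$. If $b$ has weight less than $j$, label $u$ by $b$. Otherwise label it by any nonnegative integer vector of weight $j$ that is entrywise at most $b$. There are at most $\binom{r+j}j$ labels.

Two words with the same label of weight $j$ have overlap at least $jh\ge k$. Such a label is therefore used at most once.

Now let $M\ge1$ words share a label $b$ of weight less than $j$, and put $m=h\sum_ib_i<k$. Identify each remainder $w$ with the set $\{(i,c):1\le c\le w_i\}$. These sets have size $n-m>0$, lie in a ground set of size $(h-1)r$, and pairwise share at most $k-m-1$ elements. By Cauchy–Schwarz,
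$$\frac{M^2(n-m)^2}{(h-1)r}\le M(n-m)+M(M-1)(k-m-1).$$
We always have $(n-m)^2\ge4(n-k)(k-m)$. If $k\le n/2$, we also have $(n-m)^2\ge n^2-2mn\ge n^2(k-m)/k$. By the hypothesis on $h$, the left side is thus at least $M^2(k-m)$. This gives $M\le n-k+1\le n$.

For (6), take $k=\lfloor\varepsilon n\rfloor+2$ and $h=\lceil\nu(\varepsilon)/\rho\rceil$. The hypothesis holds for large $n$, since $\nu$ is continuous and $(h-1)\rho<\nu(\varepsilon)$. ∎

Comparing (6) with (5) gives a bound that is uniform in both parameters.

**Theorem 6.** *For all $\rho>0$ and $0<\delta<2$,*
$$\alpha(\Delta_\rho,\delta)\le24\ln(e/\varepsilon)\,R_{\rm MR}(\Delta_\rho,\delta).$$

*Proof.* Appendix B. ∎

#### 3) Sharper Bounds at Large Distances

For fixed $\rho$ and small $\varepsilon$, the bound (6) is $(2+o(1))\rho\varepsilon^2L$. The tools of Section III reduce the constant from $2$ to $7/48$.

**Theorem 7.** *As $\varepsilon\to0$, uniformly in $\rho>0$,*
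$$\alpha(\Delta_\rho,\delta)\le\big(\tfrac7{48}+o(1)\big)\rho\varepsilon^2L.$$
*For fixed $\rho$, this is at most $(\frac7{12}+o(1))L\cdot R_{\rm MR}(\Delta_\rho,\delta)$.*

*Proof.* The first claim is proved in Appendix C. The second then follows from (5). ∎

*Remark.* Consider binary constant-weight codes of relative weight $\omega<\varepsilon$ in which two words share at most a fraction $\varepsilon$ of their ones. To leading order, the bound of [9] on their rate per coordinate is the binary entropy of $\omega(\sqrt\varepsilon-\sqrt\omega)^2$. At $\omega\sim\varepsilon/4$ this is $(\frac6{48}+o(1))\varepsilon^2L$. Integer multiples of these codes are simplex codes with the same $\varepsilon$. A constant below $6/48$ in Theorem 7 would therefore improve the leading term of that bound.

The entries of a typical word have a geometric tail. Its largest entries supply overlap at a low cost in rate, and this removes the logarithm.

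**Theorem 8.** *For fixed $\rho>0$ and $\varepsilon\to0$,*
$$\big(\tfrac14-o(1)\big)\rho\varepsilon^2\le\alpha(\Delta^{\rm typ}_{\rho,\delta},\delta)\le\big(\tfrac34+o(1)\big)\rho\varepsilon^2.$$

*Proof.* The lower bound is (5). For the upper bound, codes of typical words with rate $\rho R$ give a $(T,\varepsilon/\rho,R)$-family with $T(x)=T_0(\lceil x\rceil)$. Here $\int_0^\infty T=1/\rho$, and $\sigma\sim\varepsilon/2$ by (4).

Let $a$ be the least integer with $T_0(a)\le\varepsilon^2$. Then
$$T(a)\sim\varepsilon^2,\qquad a\sim\frac{2L}{\rho\varepsilon},\qquad\int_0^aT^2\sim\frac{\sigma^2}{1-(1-\rho\sigma)^2}\sim\frac\varepsilon{4\rho}.$$
Fix $0<\theta<1/4$ and put $\iota=(\frac34+\theta)\varepsilon/(\rho a)$. Then $\iota\sim(\frac34+\theta)\varepsilon^2/(2L)$, so $\iota\le T(a)/2$ for small $\varepsilon$.

Apply Lemma 1 with $h=a$. The new overlap parameter is $(\frac14-\theta)\varepsilon/\rho$, whereas
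$$\int_0^a(T-\iota)^2\ge\int_0^aT^2-\frac{2\iota}\rho=\big(\tfrac14-o(1)\big)\frac\varepsilon\rho.$$
By Corollary 3, the new rate is not positive. Hence $R\le\iota\ln(2/T(a))\sim(\frac34+\theta)\varepsilon^2$. Let $\theta\to0$. ∎

#### 4) Numerical Results

Table II compares the bounds at $\rho=2$, the value plotted in [1]. The lower bound is the function $F$ in (7) below. The sphere-packing bound of [1] is $\rho\,g((2-\varepsilon)/\rho)-\rho\,g((1-\varepsilon)/\rho)$. It is still better than (6) at $\delta=1$, but it is much weaker near $\delta=2$.

**Table II** (nats)

| $\delta$ | Lower bound $F$ | Upper bound (6) | Sphere packing [1] |
|---|---|---|---|
| 1 | 0.221 | 1.251 | 1.139 |
| 1.5 | 0.0409 | 0.475 | 0.980 |
| 1.8 | 0.00554 | 0.112 | 0.906 |
| 1.98 | 0.0000505 | 0.00204 | 0.867 |

### B. The Positive Simplex

Two binary words of length $n$ can be confused after $t$ sticky insertions exactly when they have the same first symbol, the same number of runs, and run-length vectors at distance at most $2t$. Hence $\alpha(\Delta^+,\delta)$ describes the rate of codes correcting $(1-\varepsilon)n$ sticky insertions.

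Each run contributes at least one unit to every overlap. A code can thus make use of at most about $\varepsilon n$ runs, which costs a further factor $\varepsilon$ in the rate.

**Theorem 9.** *As $\varepsilon\to0$,*
$$\big(\tfrac1{27}-o(1)\big)\varepsilon^3\le R_{\rm MR}(\Delta^+,\delta)\le\alpha(\Delta^+,\delta)\le\big(\tfrac7{324}+o(1)\big)\varepsilon^3L.$$

*Proof.* Suppose $r/n\to\rho\in(0,\varepsilon)$. Subtracting the all-one vector gives a standard simplex of weight $n-r$, with parameters
$$\rho'=\frac\rho{1-\rho},\qquad\varepsilon'=\frac{\varepsilon-\rho}{1-\rho}\le\varepsilon.$$
Rates in the positive simplex are $1-\rho$ times the rates in this space. Taking $\rho=\varepsilon/3$ and applying (5) gives the lower bound.

For the upper bound, pass to a subsequence of optimal codes along which $r/n\to\rho$. If $\rho=0$, the space has size $e^{o(n)}$. If $\rho>\varepsilon$, the codes eventually have one word. If $\rho=\varepsilon$, Theorem 7 applies with every small $\varepsilon'>0$, so the rate is zero.

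In the remaining case, Theorem 7 bounds the rate by $(\frac7{48}+o(1))\rho\varepsilon'^2\ln(1/\varepsilon')$, uniformly in $\rho$. Now use $\varepsilon'^2\ln(1/\varepsilon')\le\varepsilon'^2L+\varepsilon^2$ and $\rho(\varepsilon-\rho)^2\le4\varepsilon^3/27$. ∎

Since Theorem 5 holds at every length, it also locates the point where these codes cease to have polynomial size.

**Theorem 10.** *Let $M(n,t)$ be the largest size of a binary code of length $n$ correcting $t$ sticky insertions. For $1\le k\le n/2$ and $\xi=k^3/n^2$,*
$$\big(\sqrt k/4\big)^{\sqrt\xi/8}\le M(n,n-k)\le2n^{\xi+3}.$$
*Thus, for $k=k(n)\le n/2$, the size $M(n,n-k)$ is polynomially bounded if and only if $k=O(n^{2/3})$.*

*Proof.* Fix the first symbol and the number $r$ of runs, which can be done in $2n$ ways. The run-length vectors must have pairwise overlaps less than $k$. If $r\ge k$, there is at most one of them.

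If $r<k$, put $n'=n-r$ and $k'=k-r$, so that $k'/n'\le k/n\le1/2$. Apply Theorem 5 with $h=1+\lfloor n'^2/(k'r)\rfloor$. Then $j\le\lceil rk'^2/n'^2\rceil\le\xi+1$, and $B(n',r,k')\le n(r+1)^j\le n^{\xi+2}$. This proves the upper bound.

For the lower bound we may assume $k\ge16$. We use the construction of Kautz and Singleton [17]. Choose a prime $q\in[\sqrt k/4,\sqrt k/2]$, put $r=q^2$, and index the coordinates by $\mathbb F_q^2$. Write $n-r=bq+c$ with $0\le c<q$, and let $\ell=\lfloor kq/(2n)\rfloor<q$.

For each polynomial over $\mathbb F_q$ of degree at most $\ell$, start from the all-one vector, add $b$ on the graph of the polynomial, and add $c$ to the first coordinate. This gives $q^{\ell+1}$ words of $\Delta^+_{n,r}$. Their pairwise overlaps are at most $r+c+\ell b<k/4+k/4+k/2=k$. Finally, $\ell+1\ge\sqrt\xi/8$. ∎

## V. Upper Bound for the Hypercube

The GV-MR bound of [1] for $\mathbb Z_q^n$ vanishes at $\delta=3q(q-1)/(4(2q-1))$. For $q>2$ this is less than $(q-1)/2$, which is reached by scaled binary codes. We show that, near the latter point, the intermediate levels give no first-order advantage.

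In this section put $\delta=(q-1)(1-\varepsilon)/2$. Let $\beta(\varepsilon)=\alpha(\mathbb Z_2,(1-\varepsilon)/2)$ be the optimal rate of binary codes in the Hamming metric.

**Theorem 11.** *For fixed $q\ge2$ and all sufficiently small $\varepsilon>0$,*
$$\beta(\varepsilon-\varepsilon^{6/5})\le\alpha(\mathbb Z_q,\delta)\le\beta(\varepsilon+\varepsilon^{6/5}).$$

*Proof.* For the lower bound, multiply a binary code by $q-1$.

For the upper bound, assume $R=\alpha(\mathbb Z_q,\delta)>0$ and take constant-composition codes of size $e^{(R+o(1))n}$. Let $t_c$ be the fraction of entries that are at least $c$. By concavity, two independent random codewords have mean distance at most $n\sum_{c=1}^{q-1}2t_c(1-t_c)$. It follows that $\sum_c(1-2t_c)^2\le q\varepsilon$ for large $n$. The fraction $t_1-t_{q-1}$ of entries outside $\{0,q-1\}$ is therefore at most $\gamma=\sqrt{q\varepsilon}$.

Choose independent uniform thresholds $c_i\in\{1,\dots,q-1\}$, and map $u$ to $(\mathbf 1[u_i\ge c_i])_i$. The Hamming distance between two images is a sum of independent indicators with mean $D(u,v)/(q-1)$. At most $2\gamma n$ of these indicators are nonconstant.

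Put $\eta=\sqrt{2\gamma R}$. By Hoeffding's inequality, the distance falls $\eta n$ below its mean with probability at most $e^{-2Rn}$. For some choice of thresholds this happens for only $e^{o(n)}$ pairs. Deleting one word from each such pair gives $R\le\beta(\varepsilon+4\eta)$.

By [9], $\beta(x)=O(x^2\ln(1/x))$ as $x\to0$. Hence $R=O((\varepsilon^2+\gamma R)L)$. Since $\gamma L\to0$, we get $R=O(\varepsilon^2L)$. Thus $4\eta=O(\varepsilon^{5/4}\sqrt L)$, which is at most $\varepsilon^{6/5}$ for small $\varepsilon$. ∎

## VI. Conclusion

At large distances, the optimal rate vanishes with exponent $2$ for the standard simplex at fixed $\rho$, and with exponent $3$ for the binary sticky-insertion channel. The GV-MR bounds of [1] attain both exponents. For the standard simplex, an improvement by more than a factor $3+o(1)$ would have to use words outside the typical part of the Marcus–Roth subspace. Whether such words can gain an unbounded factor remains open.

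## Appendix A: Proof of Proposition 4

Define $x,y>0$ by $x^2=1-\rho\sigma$ and $xy=\lambda$. Since $x^2=(1-\lambda+\rho\lambda)/(1-\lambda+\rho)>\lambda$, we have $y<x<1$. Put $m(0)=1$ and $m(a)=x^a-yx^{a-1}$ for $a\ge1$. Summing geometric series gives
$$\sum_{b\ge0}m(b)y^{|a-b|}=c_1x^a,\qquad\sum_{a\ge0}m(a)x^a=c_2,\qquad c_1=\frac{1-y^2}{1-xy},\quad c_2=\frac{1-xy}{1-x^2}.$$
The distribution $P(a)=m(a)x^a/c_2$ has tail $T_0$ and mean $1/\rho$.

Let $p=\lfloor\tau n\rfloor$. The product measure $P^r$ is constant on $\Delta_{n,r}(p)$. Under $P^r$, the number of zeros is binomial with mean $p+O(1)$. Given $p$ zeros, the weight is negative binomial with mean $n+O(1)$. Stirling's formula therefore gives $P^r(\Delta_{n,r}(p))=\Theta(1/n)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the atypical words have measure at most $2e^{-2\sqrt r}$. This proves the first claim.

Let $\mathcal S$ be either $\Delta_{n,r}(p)$ or its typical part. The product $\prod_im(u_i)$ has a constant value $m_*$ on $\mathcal S$, and
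$$N(\mathcal S,d)\,m_*y^d\le\sum_{u\in\mathcal S}\ \sum_{v\in\mathbb Z_{\ge0}^r}\ \prod_im(v_i)y^{|u_i-v_i|}=|\mathcal S|\,c_1^rx^n.$$
Since $P^r(\mathcal S)=|\mathcal S|m_*x^nc_2^{-r}$, the right side of (2) is at least $P^r(\mathcal S)(c_2/c_1)^rx^{-2n}y^d$. Both rates are thus at least
$$F=-2\ln x+2(1-\varepsilon)\ln y+\rho\ln\frac{(1-xy)^2}{(1-x^2)(1-y^2)}.\tag{7}$$

Substitution from (4) gives
$$\frac{x^2}{1-x^2}=\frac\lambda{1-\lambda}+\frac1\rho,\qquad\frac{y^2}{1-y^2}=\frac\lambda{1-\lambda}-\frac{1-\varepsilon}\rho.$$
These identities say that the partial derivatives of (7) in $x$ and $y$ vanish. Since $y^2<\lambda$, it follows that
$$\frac{dF}{d\varepsilon}=-2\ln y\ge\ln\frac1\lambda=\operatorname{arsinh}\frac{\rho\varepsilon}{2(1-\varepsilon)}.$$
The fraction in (7) equals
$$\frac{(1-\lambda+\rho\lambda)(1-\lambda+\rho)}{\rho(1-\lambda^2+\rho\lambda)},$$
so $F\to0$ as $\varepsilon\to0$. Integration gives the first expression in (5). The second follows from $s/(1-s)\ge s$ and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$. ∎

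## Appendix B: Proof of Theorem 6

By concavity, $\operatorname{arsinh}z\ge0.96z$ on $[0,1/2]$ and $\operatorname{arsinh}z\ge0.88z$ on $[0,1]$. For $z\ge1$, differentiation in $\ln z$ gives $\operatorname{arsinh}(z/2)\ge0.48+0.44\ln z$. We combine these estimates with (1), (5) and (6).

*Case $\varepsilon\le1/2$, $\rho\varepsilon\le1$.* Here $\alpha\le\rho\,g(\varepsilon^2)\le2\rho\varepsilon^2\ln(e/\varepsilon)$, while $R_{\rm MR}\ge0.24\rho\varepsilon^2$.

*Case $\varepsilon\le1/2$, $\rho\varepsilon>1$.* Here
$$\alpha\le\rho\,g(\varepsilon/\rho)\le\varepsilon\big(2+\ln(\rho\varepsilon)\big)\ln(e/\varepsilon),\qquad R_{\rm MR}\ge\varepsilon\big(0.24+0.22\ln(\rho\varepsilon)\big).$$

*Case $\varepsilon>1/2$, $\rho\ge2$.* Here $\alpha\le\rho\,g(1/\rho)\le1+\ln(1+\rho)\le2.1+\ln(\rho/2)$. The part of the integral in (5) with $s\le1/2$ gives
$$R_{\rm MR}\ge\tfrac14\operatorname{arsinh}(\rho/4)\ge0.12+0.11\ln(\rho/2).$$

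*Case $\varepsilon>1/2$, $\rho<2$.* Put $z=1/\max(\rho,4(1-\varepsilon))\ge1/2$. Then $\alpha\le\rho\,g(z)\le\rho(1.41+\ln(2z))$. Substituting $w=1-s$ in the part of the integral with $s>1/2$ gives
$$R_{\rm MR}\ge\frac14\operatorname{arsinh}\frac\rho4+\int_{1/(4z)}^{1/2}\operatorname{arsinh}\frac\rho{4w}\,dw\ge\rho\big(0.06+0.22\ln(2z)\big).$$

In each case $\alpha\le24\ln(e/\varepsilon)R_{\rm MR}$. ∎

## Appendix C: Proof of Theorem 7

Fix $0<\theta\le1/8$ and an integer $K\ge7/\theta^2$. We take $\varepsilon$ small in terms of $\theta$ and $K$. All implied constants depend only on these two numbers.

Multiply the entries of the codewords by $\rho$. This gives a $(T,\varepsilon,R)$-family with $R=\alpha(\Delta_\rho,\delta)/\rho$, whose words have weight $(1+o(1))r$. We may assume $R>0$, so Corollary 3 gives
$$\int_0^\infty T^2\le\varepsilon.\tag{8}$$
It suffices to prove $R\le\big(\frac7{48}(1-3\theta)^{-2}+o(1)\big)\varepsilon^2L$.

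**Step 1: Very large entries.** Put $H=\varepsilon^{-2}$, and suppose $\int_0^HT<1-\theta$. For large $r$, every word then satisfies
$$\sum_i\lfloor u_i/H\rfloor\ge\frac1H\sum_i\big(u_i-\min(u_i,H)\big)\ge\frac{\theta r}H.$$
Label $u$ by a nonnegative integer vector of weight $j=\lceil2\varepsilon r/H\rceil$ that is entrywise at most $u/H$. Two words with equal labels would have overlap at least $2\varepsilon r$, so the labels are distinct. Hence $R\le g(2\varepsilon^3)=o(\varepsilon^2)$, and we are done.

From now on assume $\int_0^HT\ge1-\theta$.

**Step 2: The cost of shortening.** Choose $h<H$ with $\int_0^hT=1-2\theta$. By (8) and Cauchy–Schwarz, $h\ge1/(2\varepsilon)$.

Some $a\in[h,H]$ satisfies $aT(a)\ge2/L^2$. Otherwise we would have $\theta\le\int_h^HT\le2L^{-2}\ln(2/\varepsilon)$, which fails for small $\varepsilon$.

For any $0\le\omega\le2\varepsilon$, Lemma 1 now applies with $\iota=\omega/a$. It lowers the overlap parameter by $\omega$, and it lowers the rate by at most
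$$\frac\omega a\ln(aL^2)\le\frac\omega h\ln(hL^2).\tag{9}$$

If $h\ge7/\varepsilon$, take $\omega>\varepsilon$, which makes the overlap parameter negative, and let $\omega$ decrease to $\varepsilon$. This gives $R\le\frac17\varepsilon^2\ln(7L^2/\varepsilon)$, which suffices because $1/7<7/48$. We may therefore assume
$$\frac1{2\varepsilon}\le h<\frac7\varepsilon.$$
The right side of (9) is then $(1+o(1))\omega L/h$.

**Step 3: Quantization.** Put $b=h/K$ and $\kappa=\varepsilon/b\le2K\varepsilon^2$. Let $t_c=T(cb)$ for $1\le c\le K$, with $t_0=1$ and $t_{K+1}=0$, and let $p_c=t_c-t_{c+1}$.

By (8), $\sum_{c=1}^Kt_c^2\le\kappa$. In particular, $p_c=O(\varepsilon)$ for $c\ge1$. Also by (8),
$$b\sum_{c=1}^Kt_c\ge\int_b^hT\ge1-2\theta-\sqrt{b\varepsilon}\ge1-3\theta.$$
With $\bar\varepsilon=\varepsilon/(1-3\theta)$, this reads
$$\kappa\le\bar\varepsilon\sum_{c=1}^Kt_c.\tag{10}$$

For $0\le s\le1/(2K)$, define $w_{cd}=1/(1-s\min(c,d))\in[1,2]$ and
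$$X(s)=\sum_{c,d}p_cp_d\,w_{cd}^2\min(c,d),\qquad Y(s)=\sum_{c,d}p_cp_d\,(w_{cd}-1)^2.$$
Only indices $c,d\ge1$ contribute, so both sums are $O(\varepsilon^2)$. Moreover, $X(0)=\sum_{c=1}^Kt_c^2\le\kappa$.

Fix the largest $s\in[0,1/(2K)]$ with $X(s)\le\kappa$, and write $X=X(s)$ and $Y=Y(s)$. Either $X=\kappa$ or $s=1/(2K)$. In both cases $(\kappa-X)/K=2s(\kappa-X)$.

Shorten as in Step 2 with $\omega=b(\kappa-X+\varepsilon^{5/2})\le2\varepsilon$, and then quantize with step $b$. The resulting family has entries in $\{0,\dots,K\}$ and overlap parameter $X-\varepsilon^{5/2}$. Its frequencies are $p'_c=p_c+O(\varepsilon^2)$, because $\iota\le\omega/h=O(\varepsilon^2)$. Its rate $R'$ satisfies
$$R\le R'+2s(\kappa-X)L+o(\varepsilon^2L).\tag{11}$$

**Step 4: The spectral bound.** We need numbers $m_c\ge0$ such that
$$m_c\sum_dm_dw_{cd}^2=p'_c\quad\text{for all }c.\tag{12}$$
This is a symmetric Sinkhorn scaling. To obtain it, set $m_c=0$ when $p'_c=0$, and minimize $\frac12\sum_{c,d}m_cm_dw_{cd}^2-\sum_cp'_c\ln m_c$ over positive values of the other variables. The function tends to infinity at the boundary and at infinity. It therefore has a minimizer, and the minimizer satisfies (12).

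Summing (12) over $c$ gives $\sum_dm_d\le1$. Since $w_{0d}=1$, the equation for $c=0$ then gives $m_0\ge p'_0=1-O(\varepsilon)$. Thus every inner sum in (12) is $1+O(\varepsilon)$, and $m_c=p_c+O(\varepsilon^2)$ for $c\ge1$.

Put $Q_{cd}=\sqrt{m_cm_d}\,w_{cd}$. Write $Q=vv^{\mathsf T}+E$, where $v_c=\sqrt{m_c}$ and $E_{cd}=\sqrt{m_cm_d}\,(w_{cd}-1)$. The kernel $w_{cd}-1$ is a nonnegative combination of the kernels $\mathbf 1[c\ge l]\,\mathbf 1[d\ge l]$. Hence $E$ and $Q$ are positive semidefinite. Furthermore,
$$\sum_{c,d}Q_{cd}^2\min(c,d)=X+O(\varepsilon^3)>X-\varepsilon^{5/2}.$$
Together with (12), this lets us apply Lemma 2, which gives $R'\le S(Q^2)$.

The eigenvalues of $Q^2$ sum to one. Let $\eta$ be their sum with the largest omitted. By Weyl's inequality, the $(i+1)$-st largest eigenvalue of $Q$ is at most the $i$-th largest eigenvalue of $E$. Therefore $\eta\le\sum_{c,d}E_{cd}^2=Y+O(\varepsilon^3)$. Using $\eta\ln(\varepsilon^2/\eta)\le\varepsilon^2$, we obtain
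$$R'\le\eta\ln\frac{eK}\eta\le2YL+O(\varepsilon^2).\tag{13}$$

**Step 5: Maximizing over the profile.** Put $\gamma_c=(1-sc)(1-s(c-1))$. Since $w_{cd}-1=s\min(c,d)\,w_{cd}$, summation by parts gives
$$sX-Y=s\sum_{c,d}p_cp_d\frac{\min(c,d)}{1-s\min(c,d)}=s\sum_{c=1}^K\frac{t_c^2}{\gamma_c}.$$
Combining this identity with (10), (11) and (13),
$$R\le2sL\sum_{c=1}^K\Big(\bar\varepsilon t_c-\frac{t_c^2}{\gamma_c}\Big)+o(\varepsilon^2L)\le\frac{\bar\varepsilon^2L}2\sum_{c=1}^Ks\gamma_c+o(\varepsilon^2L).$$
Finally, $3s\gamma_c\le(1-s(c-1))^3-(1-sc)^3$ and $sK\le1/2$. Hence
$$\sum_{c=1}^Ks\gamma_c\le\frac{1-(1-sK)^3}3\le\frac7{24}.$$
This gives $R\le\frac7{48}\bar\varepsilon^2L+o(\varepsilon^2L)$, as required. ∎
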